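# An Elementary Convergence Proof for Stochastic Approximate Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence guarantee of Qiu and Wang (2020) for stochastic approximate gradient descent (SAGD), which estimates gradients with the underdamped Langevin algorithm. The difficult part of that guarantee is a bound on the bias and mean squared error of Langevin averages. Its original proof imports estimates for four derivatives of the solution of a hypoelliptic Poisson equation. Our proof works only with the discrete chain, and rests on a moment inequality and two finite-dimensional changes of variables. It uses no stochastic calculus, no partial differential equation, and no quoted ergodic theorem. We obtain the same rates on the same range of step sizes, for all twice continuously differentiable potentials satisfying the original bounds and all measurable test functions of polynomial growth.

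## 1 Introduction

Stochastic gradient descent (SGD) minimizes an expectation $F(\theta)=\mathbb{E}[f(\theta;\xi)]$ over $\theta\in\Theta\subset\mathbb{R}^p$ by following gradients evaluated at random draws of $\xi\in\mathbb{R}^r$. When the density $\pi$ of $\xi$ is known only up to a constant, exact draws are usually unavailable. The SAGD method of Qiu and Wang (2020) then averages the gradient along a run of the underdamped Langevin algorithm.

This average is biased. Nevertheless, Qiu and Wang show that SAGD attains the rate $\mathcal{O}(1/\sqrt{T})$ after $T$ updates on convex objectives (their Theorem 3). The substance of this result is their main sampling theorem (their Theorem 2): an average over $K$ Langevin steps of size $\delta$ has bias $\mathcal{O}(1/(K\delta)+\delta)$ and mean squared error $\mathcal{O}(1/(K\delta)+\delta^2)$.

In this article we prove both theorems from first principles. The chain forgets its starting point on a scale of $1/\delta$ steps, and one step moves the target distribution by only $\mathcal{O}(\delta^2)$. Hence the accumulated error is $\mathcal{O}(\delta)$. Both facts hold in weighted total variation, so no test function is ever differentiated. The resulting proof has the following features:

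- It is self-contained. The Langevin diffusion, its Poisson equation, and the regularity theory for that equation are not used.
- The discretization error is handled by a single factorization. One step of the algorithm is a composition of two maps, each preserving energy and volume up to $\mathcal{O}(\delta^2)$.
- It gives Theorems 1–4 of Qiu and Wang, whose numbering we keep, under weaker smoothness. The potential needs two derivatives instead of infinitely many, and the test function needs none instead of $r+5$.

**Notation:** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\Vert\cdot\Vert$ for the Euclidean and operator norms. Points of $\mathbb{R}^{2r}$ are written $w=(x,y)$ with $x,y\in\mathbb{R}^r$. The integral of $\varphi$ against a measure $\mu$ is $\mu(\varphi)$. All functions are Borel measurable, and $\nabla f$ is the gradient of $f$ in $\theta$.

## 2 Related Work

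Qiu and Wang follow the Poisson equation method of Mattingly, Stuart, and Tretyakov (2010). They expand the Poisson solution to fourth order along the chain and estimate six error sums. The derivative bounds come from Proposition 6.1 of Kopec (2015), which builds on the analysis of the hypoelliptic semigroup by Talay (2002). Chen, Ding, and Carin (2015) had obtained the same rates with such bounds as hypotheses.

Ye and Zhou (2024) shorten the expansion by using a discrete Poisson equation. They still need derivatives of the continuous semigroup, and their $\delta^2$ term requires strong convexity and large friction. The semigroup estimates of Ye and Zhang (2026) need strong convexity only outside a ball, but assume a bounded third derivative and friction above a threshold. Neither result covers the assumptions used here.

The closest precedent for our argument is Bou-Rabee and Owhadi (2010). They bound the stationary bias by combining a change of variables with geometric ergodicity in a telescoping sum, and we use the same plan. Their schemes compose a volume-preserving integrator with an exact Ornstein–Uhlenbeck step, and their ergodicity proof uses a comparison with the diffusion. The Euler scheme in SAGD contains neither of these exact pieces. Our Lemma 4 shows that it factors into approximate versions of both, which is enough.

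The other ingredient is ergodicity uniform in the step size. For small steps, Durmus et al. (2021) prove this for a large class of schemes that includes Euler's, so the conclusions of our Lemmas 2 and 3 are essentially known. We give short proofs based on two existing ideas. The first is to shift the noise so that two chains meet along a prescribed difference path, as Chak and Monmarché (2023) and Bou-Rabee, Cox, and Schieven (2026) do for splitting schemes. Since we need only some positive overlap, an arbitrary smooth cutoff and Jensen's inequality suffice. The second is the weighted seminorm that Hairer and Mattingly (2011) use to prove Harris' theorem.

Our Lyapunov function is that of Qiu and Wang, a variant of the one in Mattingly, Stuart, and Higham (2002), rewritten by completing a square. The passage from gradient errors to optimization rates is the standard one (Zinkevich 2003; Bottou, Curtis, and Nocedal 2018), as it is in the original article.

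## 3 The Underdamped Langevin Algorithm

Let $\pi(x)\propto e^{-V(x)}$, and fix a friction $\gamma>0$. For a step size $\delta>0$, put $a=1-\gamma\delta$ and $\sigma=\sqrt{2\gamma\delta}$. Starting from a point $W_0=w_0$, the algorithm generates $W_k=(\xi_k,\rho_k)$ by

$$
\xi_{k+1}=\xi_k+\delta\rho_k,\qquad \rho_{k+1}=a\rho_k-\delta\nabla V(\xi_k)+\sigma\eta_k, \tag{1}
$$

where the $\eta_k$ are independent $N(0,I_r)$ vectors. Its target is the product distribution $\pi_W=\pi\otimes N(0,I_r)$. We make two assumptions on $V$.

**Assumption 1.** *$V$ is twice continuously differentiable and bounded below, and $\Vert\nabla^2V\Vert\le\nu$ everywhere for some $\nu>0$.*

**Assumption 2.** *For some $\alpha>0$ and $\beta\in(0,1)$, and every $x\in\mathbb{R}^r$,*

$$
\tfrac12\langle\nabla V(x),x\rangle\ge\beta V(x)+\gamma^2C_\beta\Vert x\Vert^2-\alpha,\qquad C_\beta=\frac{\beta(2-\beta)}{8(1-\beta)}.
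$$

These are the assumptions of Qiu and Wang without their conditions on higher derivatives. Adding a constant to $V$ affects only $\alpha$, so we take $V\ge0$. We also keep their step size range $0<\delta\le\bar\delta$, where

$$
\bar\delta=\min\left\{\frac1\gamma,\ \frac{\gamma}{2\nu},\ \frac{D+1-\sqrt{D^2+1}}{\gamma}\right\},\qquad D=\frac{\gamma^4C_\beta}{\nu^2}.
$$

The first result concerns the stability of the chain.

**Theorem 1.** *Under Assumptions 1 and 2, for every $l>0$ there are $C,\lambda>0$ such that, for all $\delta\in(0,\bar\delta]$, $w_0\in\mathbb{R}^{2r}$ and $k\ge0$,*

$$
\mathbb{E}\left(\Vert\xi_k\Vert^{2l}+\Vert\rho_k\Vert^{2l}\right)\le C\left(1+\Vert w_0\Vert^{2\lceil l\rceil}e^{-\lambda k\delta}\right).
$$

The original statement allows its constants to depend on $\delta$. We make them uniform because SAGD sends $\delta$ to zero.

For a test function $\varphi:\mathbb{R}^{2r}\to\mathbb{R}$, set $\bar\varphi=\pi_W(\varphi)$ and $\hat\varphi=K^{-1}\sum_{k=0}^{K-1}\varphi(W_k)$. The main sampling theorem compares the two.

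**Theorem 2.** *Under Assumptions 1 and 2, for every integer $l\ge1$ there is $C>0$ with the following property. If $|\varphi(w)|\le A(1+\Vert w\Vert^2)^l$ for all $w$, then for all $\delta\in(0,\bar\delta]$, $w_0\in\mathbb{R}^{2r}$ and $K\ge1$,*

$$
\begin{aligned}
|\mathbb{E}(\hat\varphi)-\bar\varphi|&\le CA\left(\frac{(1+\Vert w_0\Vert^2)^{l}}{K\delta}+\delta\right),\\
\mathbb{E}\left[(\hat\varphi-\bar\varphi)^2\right]&\le CA^2\left(\frac{(1+\Vert w_0\Vert^2)^{2l}}{K\delta}+\delta^2\right).
\end{aligned}
$$

Every test function admitted by Qiu and Wang has polynomial growth, so their Theorem 2 is a special case. Indicator functions are now covered as well. The bounds depend on $\varphi$ only through $A$ and $l$, and so they apply uniformly to the family $\nabla f(\theta;\cdot)$.

## 4 Stochastic Approximate Gradient Descent

We now return to the minimization of $F$. As in the original article, we assume throughout that differentiation and expectation commute, so that $g(\theta):=\nabla F(\theta)=\mathbb{E}[\nabla f(\theta;\xi)]$. Let $\mathcal{P}_\Theta$ be the projection onto the closed convex set $\Theta$. We count rounds from $t=1$ so that the schedules below are defined.

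> **Algorithm 1** (SAGD; Qiu and Wang 2020). Fix $\theta_1\in\Theta$ and $w_0\in\mathbb{R}^{2r}$. For $t=1,2,\ldots$:
>
> 1. Run (1) from $w_0$ with step size $\delta_t$ and fresh noise, obtaining $\xi_{t,0},\ldots,\xi_{t,K_t-1}$.
> 2. Set $\tilde g_t=K_t^{-1}\sum_{k=0}^{K_t-1}\nabla f(\theta_t;\xi_{t,k})$.
> 3. Set $\theta_{t+1}=\mathcal{P}_\Theta(\theta_t-\alpha_t\tilde g_t)$.
>
> The output after $T$ rounds is $\hat\theta=T^{-1}\sum_{t=1}^T\theta_t$.

The original analysis applies Theorem 2 to $\nabla f(\theta;\cdot)$, using polynomial bounds, uniform in $\theta$, on this function and on higher derivatives. We need only the first of these bounds.

**Assumption 3.** *There are $A>0$ and an integer $l\ge1$ such that $\Vert\nabla f(\theta;x)\Vert\le A(1+\Vert x\Vert^2)^l$ for all $\theta\in\Theta$ and $x\in\mathbb{R}^r$.*

**Theorem 3.** *Let Assumptions 1–3 hold, let $\Theta$ be compact and convex, and let $F$ be convex with minimum value $F^*$ on $\Theta$. For any $C_1,C_2,\alpha_0>0$, the choices $\delta_t=C_1/\sqrt t$, $K_t=\lceil C_2t\rceil$ and $\alpha_t=\alpha_0/\sqrt t$ give*

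$$
\mathbb{E}[F(\hat\theta)]-F^*\le\mathcal{O}(1/\sqrt T).
$$

The nonconvex guarantee follows from the same estimates. We state explicitly that $F$ is bounded below, which the original proof also uses.

**Theorem 4.** *Let Assumptions 1–3 hold with $\Theta=\mathbb{R}^p$, let $F$ be bounded below, and let $g$ be $G$-Lipschitz. For any $C_1,C_2,\alpha_0,s>0$, the choices $\delta_t=C_1t^{-s}$, $K_t=\lceil C_2t^{2s}\rceil$ and $\alpha_t=\alpha_0/t$ give*

$$
\liminf_{t\to\infty}\mathbb{E}\left[\Vert g(\theta_t)\Vert^2\right]=0.
$$

## 5 Conclusion

The guarantees for SAGD follow from two properties of the discrete Langevin chain: it forgets its starting point at a rate proportional to $\delta$, and it preserves its target up to $\mathcal{O}(\delta^2)$ per step. The Appendix proves both directly. As in the original article, we do not track the dependence of the constants on the dimension, and those produced by Lemma 2 can be very large.

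## Appendix

### A.1 Technical Lemmas

In Sections A.1–A.7, Assumptions 1 and 2 hold and $0<\delta\le\bar\delta$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $V$, $\gamma$, the constants in the assumptions, and a fixed integer $l\ge1$. They never depend on $\delta$, the number of steps, the starting point, or the test function. We write $P$ for the transition kernel of (1), so $P^k\varphi(w)=\mathbb{E}[\varphi(W_k)\mid W_0=w]$.

Assumption 1 gives

$$
|V(x+u)-V(x)-\langle\nabla V(x),u\rangle|\le\tfrac\nu2\Vert u\Vert^2,\qquad \Vert\nabla V(x)\Vert\le\nu\Vert x\Vert+C. \tag{2}
$$

Put $\kappa=\gamma^2C_\beta$. Since $V\ge0$, Assumption 2 gives

$$
\tfrac12\langle\nabla V(x),x\rangle\ge\kappa\Vert x\Vert^2-\alpha. \tag{3}
$$

Integrating along a ray, we get

$$
V(x)\ge V(x)-V(x/2)=\int_{1/2}^1\langle\nabla V(sx),sx\rangle\frac{\mathrm{d}s}{s}\ge\tfrac34\kappa\Vert x\Vert^2-2\alpha\log2. \tag{4}
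$$

In particular, $\pi_W$ has moments of all orders.

The third constraint in $\bar\delta$ says that $a\ge\sqrt{D^2+1}-D>0$. Hence $1/a\le C$, and the function

$$
\Gamma(x,y)=1+V(x)+\frac{\Vert\gamma x+y\Vert^2}{4}+\frac{\Vert y\Vert^2}{4a}
$$

satisfies

$$
c(1+\Vert w\Vert^2)\le\Gamma(w)\le C(1+\Vert w\Vert^2). \tag{5}
$$

Set $U=\Gamma^l$, so that $U\ge1$ and $\pi_W(U)\le C$. The first three lemmas show that the chain forgets its starting point.

**Lemma 1.** *There are $\lambda\in(0,\gamma/2]$ and $B>0$, independent of $\delta$, such that $P^kU\le e^{-\lambda k\delta}U+B$ for all $k\ge0$.*

**Lemma 2.** *For every $R>0$ there is $\varepsilon\in(0,1]$, independent of $\delta$, with the following property. If $\Vert w\Vert,\Vert w'\Vert\le R$ and $N\delta\ge2/\gamma$, then $P^N(w,\cdot)$ and $P^N(w',\cdot)$ have a coupling $(X,X')$ with $\mathbb{P}(X=X')\ge\varepsilon$.*

**Lemma 3.** *If $|\varphi|\le U$, then $|P^k\varphi-\pi_W(P^k\varphi)|\le Ce^{-ck\delta}U$ for all $k\ge0$.*

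The last lemma shows that the target is nearly invariant.

**Lemma 4.** *If $|\varphi|\le U$, then $|\pi_W(P\varphi)-\pi_W(\varphi)|\le C\delta^2$.*

### A.2 Proof of Lemma 1

Let

$$
q=\frac{1-a^2}{2a}=\gamma\delta\,\frac{1+a}{2a}.
$$

The bound $a\ge\sqrt{D^2+1}-D$ gives $a^2+2Da\ge1$, that is, $q\le D=\gamma^2\kappa/\nu^2$. We also have $q\ge\gamma\delta$ and $\nu\delta^2\le\gamma\delta/2$.

Start the chain at $w=(x,y)$ and abbreviate $\nabla V=\nabla V(x)$. Let $w_*=(x+\delta y,\ ay-\delta\nabla V)$ be the result of a step without noise, and put $\Gamma_*=\Gamma(w_*)$. This step changes $\gamma x+y$ by exactly $-\delta\nabla V$. Expanding the three nonconstant terms of $\Gamma$ in turn, with (2) for the first, gives

$$
\begin{aligned}
\Gamma_*-\Gamma(w)\le{}&\ \delta\langle\nabla V,y\rangle+\tfrac{\nu\delta^2}{2}\Vert y\Vert^2\\
&-\tfrac\delta2\langle\nabla V,\gamma x+y\rangle+\tfrac{\delta^2}{4}\Vert\nabla V\Vert^2\\
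&-\tfrac q2\Vert y\Vert^2-\tfrac\delta2\langle\nabla V,y\rangle+\tfrac{\delta^2}{4a}\Vert\nabla V\Vert^2\\
={}&-\tfrac{\gamma\delta}{2}\langle\nabla V,x\rangle+\tfrac{\delta q}{2\gamma}\Vert\nabla V\Vert^2-\tfrac{q-\nu\delta^2}{2}\Vert y\Vert^2.
\end{aligned}
$$

In the last line, the first term is at most $-\gamma\delta\kappa\Vert x\Vert^2+C\delta$ by (3). By (2) we have $\Vert\nabla V\Vert^2\le\frac32\nu^2\Vert x\Vert^2+C$, so the second is at most $\frac34\gamma\delta\kappa\Vert x\Vert^2+C\delta$. The third is at most $-\frac14\gamma\delta\Vert y\Vert^2$. By (5), there is therefore $\lambda\in(0,\gamma/2]$ such that

$$
\Gamma_*\le(1-2\lambda\delta)\Gamma(w)+C\delta. \tag{6}
$$

We now restore the noise. Since $\Gamma$ is quadratic in $y$, we have $\Gamma(W_1)=\Gamma_*+\Delta$ with

$$
\Delta=\sigma\langle\nabla_y\Gamma(w_*),\eta_0\rangle+\sigma^2\frac{1+a}{4a}\Vert\eta_0\Vert^2,\qquad \Vert\nabla_y\Gamma(w_*)\Vert^2\le C\Gamma_*.
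$$

Thus $\mathbb{E}\Delta\le C\delta$, and $\mathbb{E}|\Delta|^j\le C(\delta\Gamma_*)^{j/2}\le C\delta\Gamma_*^{j-1}$ for $2\le j\le l$. The binomial theorem yields

$$
PU(w)\le\Gamma_*^l+C\delta\Gamma_*^{l-1}.
$$

The right side of (6) is a convex combination of $\Gamma(w)$ and the constant $C/(2\lambda)$, so $\Gamma_*^l\le(1-2\lambda\delta)U(w)+C\delta$. The other term has lower degree, and (6) gives $C\Gamma_*^{l-1}\le\lambda U(w)+C'$ for another constant $C'$. Hence $PU\le(1-\lambda\delta)U+\lambda\delta B$ for some constant $B>0$. Iterating proves the lemma. ∎

### A.3 Proof of Lemma 2

In this proof, constants may also depend on $R$. Fix a smooth function $\chi$ equal to $1$ on $[0,1/\gamma]$ and to $0$ on $[2/\gamma,\infty)$. Write $w'-w=(u,v)$, and set

$$
h(t)=\chi(t)(u+tv),\qquad u_k=h(k\delta),\qquad v_k=\frac{u_{k+1}-u_k}{\delta}.
$$

Then $(u_0,v_0)=(u,v)$ because $\delta\le1/\gamma$, and $(u_k,v_k)=0$ once $k\delta\ge2/\gamma$. Since $h$, $h'$ and $h''$ are bounded by $C$ on $[0,\infty)$, we have $\Vert u_k\Vert+\Vert v_k\Vert\le C$ and $\Vert v_{k+1}-v_k\Vert\le C\delta$.

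Let $W_k$ be the chain started at $w$. The path $W_k+(u_k,v_k)$ starts at $w'$ and equals $W_N$ at time $N$. By substitution, it satisfies (1) with $\eta_k$ replaced by $\eta_k+b_k$, where

$$
\sigma b_k=v_{k+1}-av_k+\delta\{\nabla V(\xi_k+u_k)-\nabla V(\xi_k)\}.
$$

The right side has norm at most $C\delta$, so $\Vert b_k\Vert^2\le C\delta$. Moreover, $b_k=0$ once $k\delta\ge2/\gamma$. Hence $\sum_k\Vert b_k\Vert^2\le C_R$ for a deterministic constant $C_R$.

Each $b_k$ depends only on $\eta_0,\ldots,\eta_{k-1}$. The map $(\eta_k)_{k<N}\mapsto(\eta_k+b_k)_{k<N}$ therefore preserves Lebesgue measure, as one sees by integrating one variable at a time, starting with the last. Making this change of variables in the Gaussian integral gives, for every Borel set $E$,

$$
P^N(w',E)=\mathbb{E}\left[\mathbf{1}_E(W_N)\,e^{-Y}\right],\qquad Y=\sum_{k<N}\left(\langle b_k,\eta_k\rangle+\tfrac12\Vert b_k\Vert^2\right).
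$$

On the other hand, $P^N(w,E)=\mathbb{E}[\mathbf{1}_E(W_N)]$. So both laws dominate the measure $E\mapsto\mathbb{E}[\mathbf{1}_E(W_N)e^{-|Y|}]$.

The variables $\langle b_k,\eta_k\rangle$ are orthogonal in $L^2$, with second moments $\mathbb{E}\Vert b_k\Vert^2$. Thus $\mathbb{E}|Y|\le\sqrt{C_R}+C_R/2$. By Jensen's inequality, the common measure has mass at least $\varepsilon=\exp(-\sqrt{C_R}-C_R/2)$. Placing it on the diagonal and coupling the remainders arbitrarily proves the lemma. ∎

### A.4 Proof of Lemma 3

Let $N=\lceil1/(\lambda\delta)\rceil$ and $Q=P^N$. Then $2/\gamma\le N\delta\le2/\lambda$, and Lemma 1 gives $QU\le U/2+B$. By (5), the set $\{U\le8B\}$ lies in a ball about the origin whose radius $R$ does not depend on $\delta$. Take $\varepsilon$ from Lemma 2 for this $R$, put $M=4B/\varepsilon$, and define

$$
[\psi]=\sup_{w,w'}\frac{|\psi(w)-\psi(w')|}{M+U(w)+U(w')}.
$$

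We claim that $[Q\psi]\le(1-\varepsilon/8)[\psi]$. Suppose $[\psi]\le1$, fix $w$ and $w'$, and let $S=U(w)+U(w')$. Any coupling $(X,X')$ of $Q(w,\cdot)$ and $Q(w',\cdot)$ gives

$$
|Q\psi(w)-Q\psi(w')|\le\mathbb{E}|\psi(X)-\psi(X')|\le M\,\mathbb{P}(X\ne X')+S/2+2B.
$$

- If $S\le8B$, the coupling of Lemma 2 bounds the right side by $(1-\varepsilon/2)M+S/2$.
- If $S>8B=2\varepsilon M$, any coupling bounds it by $M+3S/4\le(1-\varepsilon/4)M+7S/8$.

Both bounds are at most $(1-\varepsilon/8)(M+S)$, which proves the claim.

Now write $k=nN+j$ with $0\le j<N$, so that $n\ge\lambda k\delta/2-1$. Lemma 1 gives $|P^j\varphi|\le(1+B)U$, and hence $[P^j\varphi]\le1+B$. Applying the claim $n$ times, we obtain

$$
|P^k\varphi(w)-P^k\varphi(w')|\le Ce^{-ck\delta}\{M+U(w)+U(w')\}.
$$

Integrating over $w'$ with respect to $\pi_W$ proves the lemma. ∎

### A.5 Proof of Lemma 4

By Lemma 1, the quantity to be bounded is at most $C$. It therefore suffices to treat $\delta\le\delta_0$, for a constant $\delta_0>0$ as small as we wish.

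We regard the noise as a third coordinate. For $z=(x,y,\eta)\in\mathbb{R}^{3r}$, let

$$
H(z)=V(x)+\tfrac12\Vert y\Vert^2+\tfrac12\Vert\eta\Vert^2,
$$

and let $\mu\propto e^{-H}$ be the density of $\pi_W\otimes N(0,I_r)$. By (4), $\mu(z)\le Ce^{-c\Vert z\Vert^2}$. Define $\Phi=\Phi_2\circ\Phi_1$, where

$$
\Phi_1(z)=\left(x+\delta y,\ y-\tfrac\delta a\nabla V(x),\ \eta\right),\qquad
\Phi_2(z)=(x,\ ay+\sigma\eta,\ a\eta-\sigma y).
$$

The first two components of $\Phi(z)$ are exactly one step of (1) from $(x,y)$ with noise $\eta$.

The map $\Phi_1$ differs from the identity by a map with Lipschitz constant at most $C\delta$. For small $\delta_0$ this is less than $1$, so $\Phi_1$ is a $C^1$ diffeomorphism of $\mathbb{R}^{3r}$. The map $\Phi_2$ acts on $(y,\eta)$ as a rotation multiplied by $\sqrt{a^2+\sigma^2}=\sqrt{1+\gamma^2\delta^2}$. The Jacobians are

$$
\det\nabla\Phi_1=\det\left(I_r+\tfrac{\delta^2}{a}\nabla^2V(x)\right),\qquad \det\nabla\Phi_2=(1+\gamma^2\delta^2)^r,
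$$

and both are $1+\mathcal{O}(\delta^2)$ uniformly in $z$. With $\nabla V=\nabla V(x)$, the changes in energy are

$$
\begin{aligned}
H(\Phi_1z)-H(z)&=\{V(x+\delta y)-V(x)-\delta\langle\nabla V,y\rangle\}-\tfrac{\gamma\delta^2}{a}\langle\nabla V,y\rangle+\tfrac{\delta^2}{2a^2}\Vert\nabla V\Vert^2,\\
H(\Phi_2z)-H(z)&=\tfrac{\gamma^2\delta^2}{2}\left(\Vert y\Vert^2+\Vert\eta\Vert^2\right).
\end{aligned}
$$

By (2), both are at most $C\delta^2(1+\Vert z\Vert^2)$ in absolute value, and $\Vert\Phi_iz\Vert\le C(1+\Vert z\Vert)$ for $i=1,2$. Consequently, $\tilde\mu(z)=\mu(\Phi z)\det\nabla\Phi(z)$ satisfies

$$
\left|\log\frac{\tilde\mu(z)}{\mu(z)}\right|\le C\delta^2(1+\Vert z\Vert^2).
$$

View $\varphi$ as a function on $\mathbb{R}^{3r}$ that ignores $\eta$. Then $\pi_W(P\varphi)=\int\varphi(\Phi z)\mu(z)\,\mathrm{d}z$ by the definition of $P$, while $\pi_W(\varphi)=\int\varphi(\Phi z)\tilde\mu(z)\,\mathrm{d}z$ by a change of variables. Using $|e^s-1|\le|s|e^{|s|}$, we find

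$$
|\pi_W(P\varphi)-\pi_W(\varphi)|\le C\delta^2\int(1+\Vert z\Vert^2)^{l+1}e^{-(c-C\delta^2)\Vert z\Vert^2}\,\mathrm{d}z.
$$

For small $\delta_0$, the integral is bounded uniformly in $\delta\le\delta_0$. ∎

### A.6 Proof of Theorem 1

By (5), $\Vert x\Vert^{2l}+\Vert y\Vert^{2l}\le C\,\Gamma(x,y)^{\lceil l\rceil}$. Apply Lemma 1 with exponent $\lceil l\rceil$, and bound $\Gamma(w_0)$ by (5). ∎

### A.7 Proof of Theorem 2

By (5) and scaling, we may assume $|\varphi|\le U$. Let $m_k=\pi_W(P^k\varphi)$, so that $m_0=\bar\varphi$. Lemma 3 says that $|P^k\varphi-m_k|\le Ce^{-ck\delta}U$. Applying Lemma 4 to a multiple of $P^k\varphi-m_k$ gives

$$
|m_{k+1}-m_k|\le C\delta^2e^{-ck\delta}.
$$

Since $\sum_{k\ge0}e^{-ck\delta}\le C/\delta$, the sequence $m_k$ has a limit $m_\infty$, with $|m_k-m_\infty|\le C\delta e^{-ck\delta}$. Putting $\psi=\varphi-m_\infty$, we obtain

$$
|m_\infty-\bar\varphi|\le C\delta,\qquad |P^k\psi|\le Ce^{-ck\delta}U\quad(k\ge0). \tag{7}
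$$

Averaging the second inequality over $k<K$ gives $|\mathbb{E}(\hat\varphi)-m_\infty|\le CU(w_0)/(K\delta)$.

For $j\le k$, the Markov property, (7), and Lemma 1 with exponent $2l$ give

$$
\begin{aligned}
\left|\mathbb{E}[\psi(W_j)\psi(W_k)]\right|&=\left|\mathbb{E}\left[\psi(W_j)\,(P^{k-j}\psi)(W_j)\right]\right|\\
&\le Ce^{-c(k-j)\delta}\,\mathbb{E}\left[U(W_j)^2\right]\le Ce^{-c(k-j)\delta}\,U(w_0)^2.
\end{aligned}
$$

Summing over $j,k<K$ and dividing by $K^2$, we get $\mathbb{E}[(\hat\varphi-m_\infty)^2]\le CU(w_0)^2/(K\delta)$. Both assertions now follow from (5) and the first inequality in (7). ∎

### A.8 Proof of Theorem 3

From here on, constants may depend on all the data of the optimization problem and on $w_0$, but not on $t$ or $T$. Let $\mathbb{E}_t$ denote expectation conditional on the rounds before round $t$. Under Assumption 3, Theorem 2 applied to each coordinate of $\nabla f(\theta_t;\cdot)$ gives the first of the following bounds, and Theorem 1 gives the second:

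$$
\Vert\mathbb{E}_t[\tilde g_t]-g(\theta_t)\Vert\le C\left(\frac{1}{K_t\delta_t}+\delta_t\right),\qquad \mathbb{E}_t\Vert\tilde g_t\Vert^2\le C. \tag{8}
$$

There may be finitely many rounds with $\delta_t>\bar\delta$. They also satisfy (8) after enlarging $C$, since by (2) any fixed number of steps of (1) has finite moments of all orders.

For the given schedule, the bias in (8) is at most $C/\sqrt t$. Let $\theta^*$ minimize $F$ on $\Theta$, and put $d_t=\mathbb{E}\Vert\theta_t-\theta^*\Vert^2\le(\operatorname{diam}\Theta)^2$. The projection is nonexpansive, and convexity gives $\langle g(\theta_t),\theta_t-\theta^*\rangle\ge F(\theta_t)-F^*$. Therefore

$$
\begin{aligned}
d_{t+1}&\le d_t-2\alpha_t\mathbb{E}\langle\tilde g_t,\theta_t-\theta^*\rangle+C\alpha_t^2\\
&\le d_t-2\alpha_t\{\mathbb{E}[F(\theta_t)]-F^*\}+C\alpha_t/\sqrt t.
\end{aligned}
$$

Since $1/\alpha_t$ is increasing, summation by parts yields

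$$
\sum_{t=1}^T\{\mathbb{E}[F(\theta_t)]-F^*\}\le\sum_{t=1}^T\left(\frac{d_t-d_{t+1}}{2\alpha_t}+\frac{C}{\sqrt t}\right)\le\frac{(\operatorname{diam}\Theta)^2}{2\alpha_T}+C\sqrt T\le C\sqrt T.
$$

Dividing by $T$ and applying Jensen's inequality to $F$ proves the theorem. ∎

### A.9 Proof of Theorem 4

The bounds (8) hold as before, now with bias at most $Ct^{-s}$. Assumption 3 also gives $\Vert g\Vert\le C$. Since $g$ is $G$-Lipschitz,

$$
\begin{aligned}
\mathbb{E}_t[F(\theta_{t+1})]&\le F(\theta_t)-\alpha_t\langle g(\theta_t),\mathbb{E}_t[\tilde g_t]\rangle+\tfrac G2\alpha_t^2\,\mathbb{E}_t\Vert\tilde g_t\Vert^2\\
&\le F(\theta_t)-\alpha_t\Vert g(\theta_t)\Vert^2+C\left(t^{-1-s}+t^{-2}\right).
\end{aligned}
$$

Take expectations and sum over $t$. As $F$ is bounded below, $\sum_t\alpha_t\mathbb{E}\Vert g(\theta_t)\Vert^2<\infty$. The theorem follows because $\sum_t\alpha_t=\infty$. ∎
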